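# A SHORT PROOF OF A SECOND ORDER SUFFICIENT CONDITION FOR BILINEAR CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of the Robin coefficient in a monotone semilinear elliptic equation on a bounded Lipschitz domain of dimension at most three. The cost is of tracking type with no Tikhonov term, and the controls lie between two positive constants. Casas and Wachsmuth proved a local growth estimate at stationary controls where the second derivative is coercive, on an extended critical cone, with respect to a quantity built from the linearized state. We give a short direct proof under the same hypotheses. It rests on an exact formula for the increment of the cost and on the $L^\infty$ bound for linear elliptic equations.

**AMS subject classifications.** 49K20, 35J61

**Key words.** bilinear control, bang-bang control, second order sufficient condition, averaged adjoint state

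## 1. Introduction

This note concerns the control problem

$$
(\mathrm P)\qquad \min_{u\in\mathbb K} J(u)=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2,\qquad \mathbb K=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\text{ a.e.}\},
$$

with $0<\alpha<\beta<\infty$ and $y_d\in L^2(\Omega)$. The state $y_u$ is determined by

$$
Ay+a(x,y)=0\ \text{ in }\Omega,\qquad \partial_{\nu_A}y+uy=g\ \text{ on }\Gamma. \tag{1.1}
$$

Here $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic, $\partial_{\nu_A}$ is its conormal derivative, and $a$ is nondecreasing and twice differentiable in $y$. The precise assumptions are listed in section 2.

When the cost has no Tikhonov term, coercivity in the norm of the control is not an appropriate second order condition. For controls entering the equation additively, Casas [4] used the $L^2(\Omega)$ norm of the linearized state $z_v$ instead. For (P), Casas and Wachsmuth [6, Theorem 5.1] introduced the quantity

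$$
N(v)=\|z_v\|_{L^2(\Omega)}^2+\|vz_v\|_{L^1(\Gamma)}. \tag{1.2}
$$

They proved that if $\bar u$ is stationary and $J''(\bar u)v^2\ge\delta N(v)$ on an extended critical cone, then $J(u)-J(\bar u)\ge\frac\sigma2N(u-\bar u)$ for some $\sigma>0$ and all admissible $u$ near $\bar u$ in $L^2(\Gamma)$. A different sufficient condition for bilinear problems, which involves the measure of the level sets of the switching function, was given later in [7].

The proof in [6], the only one known to us, argues by contradiction and compares $J''(\bar u)$ with $J''$ at an intermediate control. Since the linearized state changes with the control, this requires estimates for equations with $L^1$ data, two absorption arguments, and a splitting into six terms. The same kind of comparison is used for additive controls in [5, Lemmas 2.7 and 3.8].

We avoid this comparison altogether. If $\bar y$ is the state of $\bar u$ and $v=u-\bar u$, then $\bar y+z_v$ solves the state equation for $u$ up to a bounded multiple of $z_v^2$ in $\Omega$ and the term $vz_v$ on $\Gamma$. These are the two terms in (1.2). Testing this residual with a suitable adjoint state gives the second order expansion of $J$ exactly, with the same $z_v$ and with two perturbed coefficients. It only remains to check that these coefficients converge uniformly.

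Adjoint states with averaged coefficients are a known device. They appear in proofs of Pontryagin's principle [3] and in shape optimization [9]. Writing the error in a functional as a residual tested with an adjoint state is the basis of the dual weighted residual method [2]. An exact expansion for bilinear evolution equations is given in [1, Proposition 3.1], with the true increment of the state in the quadratic term. Our contribution is to average between $\bar y+z_v$ and $y_u$, rather than between $\bar y$ and $y_u$, so that only $z_v$ appears in the quadratic term.

Section 2 contains the assumptions and the one elliptic estimate that we need. The theorem is proved in section 3, and section 4 treats distributed controls.

## 2. Assumptions and a linear estimate

Our hypotheses are those of [6]. The set $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded domain with Lipschitz boundary $\Gamma$. The coefficients $a_{ij}\in L^\infty(\Omega)$ satisfy $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\Lambda|\xi|^2$ for some $\Lambda>0$, and $g\in L^{\bar q}(\Gamma)$ with $\bar q>n-1$. The Carathéodory function $a$ is of class $C^2$ in $y$, and $a(\cdot,0)\in L^{\bar p}(\Omega)$ with $\bar p>n/2$. Primes on $a$ denote derivatives in $y$. For every $M>0$ we assume that

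$$
a'(x,y)\ge0,\qquad |a'(x,y)|+|a''(x,y)|\le C_M\qquad\text{for a.a. }x\in\Omega\text{ and all }|y|\le M, \tag{2.1}
$$

$$
a''(x,\cdot)\text{ is uniformly continuous on }[-M,M],\text{ uniformly for a.a. }x\in\Omega. \tag{2.2}
$$

It is classical that (1.1) then has a unique weak solution $y_u\in H^1(\Omega)\cap L^\infty(\Omega)$ for every $u\in\mathbb K$; see [10, Chapter 4]. We write $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. For functions in $H^1(\Omega)$, it also bounds the trace.

For $u\in\mathbb K$ and $0\le b\in L^\infty(\Omega)$, let

$$
B_{b,u}(y,\phi)=\int_\Omega\Big(\sum_{i,j}a_{ij}\partial_{x_i}y\,\partial_{x_j}\phi+by\phi\Big)dx+\int_\Gamma uy\phi\,ds.
$$

Friedrichs' inequality gives $c>0$, independent of $b$ and $u$, such that

$$
B_{b,u}(y,y)\ge\Lambda\|\nabla y\|_{L^2(\Omega)}^2+\alpha\|y\|_{L^2(\Gamma)}^2\ge c\|y\|_{H^1(\Omega)}^2. \tag{2.3}
$$

By the Lax–Milgram theorem, for $f\in L^2(\Omega)$ and $k\in L^2(\Gamma)$ the problem

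$$
Ay+by=f\ \text{ in }\Omega,\qquad\partial_{\nu_A}y+uy=k\ \text{ on }\Gamma \tag{2.4}
$$

has a unique weak solution, that is, a unique $y\in H^1(\Omega)$ with $B_{b,u}(y,\phi)=\int_\Omega f\phi\,dx+\int_\Gamma k\phi\,ds$ for all $\phi\in H^1(\Omega)$. The same holds for the adjoint problem, written with $A^*$, in which the arguments of $B_{b,u}$ are exchanged.

The following bound is due to Stampacchia [8, Section 4]. We recall the standard argument to show that the constant is uniform.

**Lemma 2.1.** *If $f\in L^2(\Omega)$ and $k\in L^3(\Gamma)$, then the solution of (2.4), or of its adjoint, satisfies*

$$
\|y\|_\infty\le C\big(\|f\|_{L^2(\Omega)}+\|k\|_{L^3(\Gamma)}\big),
$$

*where $C$ does not depend on $b\ge0$ or on $u\in\mathbb K$.*

*Proof.* Let $F=\|f\|_{L^2(\Omega)}+\|k\|_{L^3(\Gamma)}$, which we may assume positive. For $t\ge0$, let $y_t=(y-t)^+$ and

$$
m(t)=|\{x\in\Omega:y>t\}|+|\{x\in\Gamma:y>t\}|\le m_0:=|\Omega|+|\Gamma|.
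$$

Since $n\le 3$, the space $H^1(\Omega)$ maps continuously into $L^6(\Omega)$ and $L^4(\Gamma)$. Testing with $y_t$ and using $b,u\ge0$, (2.3) and Hölder's inequality, we obtain

$$
c\|y_t\|_{H^1(\Omega)}^2\le\int_\Omega fy_t\,dx+\int_\Gamma ky_t\,ds\le CF\,m(t)^{1/3}\|y_t\|_{H^1(\Omega)}.
$$

Hence there is $K$, independent of $b$ and $u$, such that for $s>t$

$$
(s-t)^4m(s)\le\|y_t\|_{L^4(\Omega)}^4+\|y_t\|_{L^4(\Gamma)}^4\le(KF)^4m(t)^{4/3}.
$$

With $d=16KFm_0^{1/12}$ and $t_j=d(1-2^{-j})$, induction gives $m(t_j)\le2^{-12j}m_0$. Thus $y\le d$. The same argument applies to $-y$ and to the adjoint problem. ∎

From now on we fix $\bar u\in\mathbb K$ and set

$$
\bar y=y_{\bar u},\qquad\bar b=a'(\cdot,\bar y),\qquad\bar h=a''(\cdot,\bar y).
$$

The linearized state $z_v$, for $v\in L^2(\Gamma)$, and the adjoint state $\bar\varphi$ are defined by

$$
Az_v+\bar bz_v=0\ \text{ in }\Omega,\qquad\partial_{\nu_A}z_v+\bar uz_v=-v\bar y\ \text{ on }\Gamma, \tag{2.5}
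$$

$$
A^*\bar\varphi+\bar b\bar\varphi=\bar y-y_d\ \text{ in }\Omega,\qquad\partial_{\nu_{A^*}}\bar\varphi+\bar u\bar\varphi=0\ \text{ on }\Gamma. \tag{2.6}
$$

By Lemma 2.1, $\bar\varphi$ is bounded. As in [6], the derivatives of $J$ at $\bar u$ are the forms

$$
J'(\bar u)v=-\int_\Gamma\bar y\bar\varphi v\,ds,\qquad J''(\bar u)v^2=\int_\Omega(1-\bar h\bar\varphi)z_v^2\,dx-2\int_\Gamma\bar\varphi vz_v\,ds. \tag{2.7}
$$

We use only these expressions, and no differentiability theorem for $J$ or for $u\mapsto y_u$. For $\tau>0$, the extended critical cone is

$$
C^\tau_{\bar u}=\{v\in L^2(\Gamma):\ v\ge0\text{ where }\bar u=\alpha,\ \ v\le0\text{ where }\bar u=\beta,\ \ J'(\bar u)v\le\tau\|v\|_{L^2(\Gamma)}\}.
$$

Finally, $B_\rho(\bar u)$ is the open ball of radius $\rho$ around $\bar u$ in $L^2(\Gamma)$, and $C$ denotes constants that may depend on $\bar u$ but not on $u\in\mathbb K$.

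## 3. The sufficient optimality condition

The following is [6, Theorem 5.1], with the added information that any $\sigma<\delta$ is admissible.

**Theorem 3.1.** *Under the assumptions of section 2, let $\bar u\in\mathbb K$ satisfy $J'(\bar u)(u-\bar u)\ge0$ for all $u\in\mathbb K$. Suppose that there are $\delta,\tau>0$ such that*

$$
J''(\bar u)v^2\ge\delta N(v)\qquad\forall v\in C^\tau_{\bar u}, \tag{3.1}
$$

*with $N$ given by (1.2). Then for every $\sigma\in(0,\delta)$ there is $\rho>0$ such that*

$$
J(\bar u)+\frac\sigma2N(u-\bar u)\le J(u)\qquad\forall u\in\mathbb K\cap B_\rho(\bar u). \tag{3.2}
$$

*Proof.* For $u\in\mathbb K$, write $v=u-\bar u$, $z=z_v$ and $r=\|v\|_{L^3(\Gamma)}$. Since $|v|\le\beta-\alpha$, we have $r\le C$ and $r^3\le C\|v\|_{L^2(\Gamma)}^2$. Lemma 2.1 applied to (2.5), together with (1.2) and (2.7), gives

$$
\|z\|_\infty\le Cr,\qquad N(v)+|J''(\bar u)v^2|\le Cr^2\le C\|v\|_{L^2(\Gamma)}^{4/3}. \tag{3.3}
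$$

It follows that, for $\|v\|_{L^2(\Gamma)}$ small enough,

$$
J'(\bar u)v+\frac12J''(\bar u)v^2\ge\frac\delta2N(v). \tag{3.4}
$$

Indeed, if $v\in C^\tau_{\bar u}$, this is a consequence of (3.1) and $J'(\bar u)v\ge0$. If $v\notin C^\tau_{\bar u}$, then $J'(\bar u)v>\tau\|v\|_{L^2(\Gamma)}$, because $v$ satisfies the sign conditions of the cone. By (3.3), this term dominates the other two when $\|v\|_{L^2(\Gamma)}$ is small.

We show below that for every $\varepsilon>0$ there is $\rho>0$ such that

$$
\Big|J(u)-J(\bar u)-J'(\bar u)v-\frac12J''(\bar u)v^2\Big|\le\varepsilon N(v)\qquad\forall u\in\mathbb K\cap B_\rho(\bar u). \tag{3.5}
$$

With $\varepsilon=(\delta-\sigma)/2$, inequalities (3.4) and (3.5) give (3.2). ∎

To prove (3.5), we keep the notation $v,z,r$ and introduce

$$
e=y_u-\bar y-z,\qquad b=\int_0^1a'(\cdot,\bar y+z+te)\,dt,\qquad h=2\int_0^1(1-t)\,a''(\cdot,\bar y+tz)\,dt.
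$$

These functions are bounded, and $b\ge0$. Let $\psi$ solve

$$
A^*\psi+b\psi=\bar y-y_d+z+\tfrac12e\ \text{ in }\Omega,\qquad\partial_{\nu_{A^*}}\psi+u\psi=0\ \text{ on }\Gamma. \tag{3.6}
$$

The next lemma says that the second order expansion of $J$ becomes exact when $(\bar h,\bar\varphi)$ is replaced by $(h,\psi)$ in the second derivative.

**Lemma 3.2.** *For every $u\in\mathbb K$,*

$$
J(u)-J(\bar u)=J'(\bar u)v+\frac12\int_\Omega(1-h\psi)z^2\,dx-\int_\Gamma\psi vz\,ds. \tag{3.7}
$$

*Proof.* Taylor's formula gives $a(\cdot,y_u)=a(\cdot,\bar y+z)+be$ and $a(\cdot,\bar y+z)=a(\cdot,\bar y)+\bar bz+\frac12hz^2$. On $\Gamma$ we have $uy_u-\bar u\bar y-\bar uz-v\bar y=ue+vz$. Subtracting the equations of $\bar y$ and $z$ from that of $y_u$, we therefore find

$$
Ae+be=-\tfrac12hz^2\ \text{ in }\Omega,\qquad\partial_{\nu_A}e+ue=-vz\ \text{ on }\Gamma. \tag{3.8}
$$

Expanding the square in $J(u)$ yields

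$$
J(u)-J(\bar u)=\int_\Omega(\bar y-y_d)z\,dx+\frac12\int_\Omega z^2\,dx+\int_\Omega\big(\bar y-y_d+z+\tfrac12e\big)e\,dx.
$$

By (2.6) and (2.5), the first integral is $B_{\bar b,\bar u}(z,\bar\varphi)=J'(\bar u)v$. By (3.6) and (3.8), the last one is

$$
B_{b,u}(e,\psi)=-\frac12\int_\Omega h\psi z^2\,dx-\int_\Gamma\psi vz\,ds.\qquad∎
$$

*Proof of (3.5).* By (3.7) and (2.7), the left-hand side of (3.5) is at most

$$
\Big(\tfrac12\|h\psi-\bar h\bar\varphi\|_\infty+\|\psi-\bar\varphi\|_\infty\Big)N(v).
$$

Since $r^3\le C\|v\|^2_{L^2(\Gamma)}$, it suffices to show that $h\to\bar h$ and $\psi\to\bar\varphi$ in $L^\infty(\Omega)$ as $r\to0$.

From $\|z\|_\infty\le Cr$, (2.1) and (2.2), we get $\|h\|_\infty\le C$ and $\|h-\bar h\|_\infty\to0$. Lemma 2.1 applied to (3.8) gives $\|e\|_\infty\le Cr^2\le Cr$, and then (2.1) gives $\|b-\bar b\|_\infty\le Cr$. Finally, by (3.6) and (2.6), the difference $w=\psi-\bar\varphi$ solves

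$$
A^*w+bw=z+\tfrac12e-(b-\bar b)\bar\varphi\ \text{ in }\Omega,\qquad\partial_{\nu_{A^*}}w+uw=-v\bar\varphi\ \text{ on }\Gamma.
$$

Hence $\|w\|_\infty\le Cr$ by Lemma 2.1. ∎

This completes the proof of Theorem 3.1. Growth in terms of the state, obtained in the $L^2(\Omega)$ norm in [6, Corollary 5.4], also follows.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, there are $\kappa,\rho>0$ such that*

$$
J(\bar u)+\frac\kappa2\|y_u-\bar y\|_{H^1(\Omega)}^2\le J(u)\qquad\forall u\in\mathbb K\cap B_\rho(\bar u).
$$

*Proof.* Test (2.5) with $z$ and (3.8) with $e$. By (2.3),

$$
c\|z\|_{H^1(\Omega)}^2\le\|\bar y\|_\infty\|vz\|_{L^1(\Gamma)},\qquad c\|e\|_{H^1(\Omega)}^2\le C\|e\|_\infty N(v).
$$

Since $\|e\|_\infty\le C$ and $y_u-\bar y=z+e$, we get $\|y_u-\bar y\|_{H^1(\Omega)}^2\le CN(v)$, and (3.2) applies. ∎

**Remark 3.4.** The proof of (3.5) uses neither stationarity nor (3.1). Hence, for any $\bar u\in\mathbb K$, the growth condition (3.2) holds for some $\sigma,\rho>0$ if and only if (3.4) holds for some $\delta>0$ and all $u\in\mathbb K$ near $\bar u$ in $L^2(\Gamma)$. A sufficient condition similar to (3.4) is used for additive controls in [5, Assumption 3.4].

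## 4. Distributed controls

The argument also covers the problem outlined in [6, Section 7], with state equation

$$
Ay+a(x,y)+uy=0\ \text{ in }\Omega,\qquad\partial_{\nu_A}y=g\ \text{ on }\Gamma. \tag{4.1}
$$

The controls are now functions on $\Omega$, and $z_v$ and $\bar\varphi$ solve

$$
Az_v+(\bar b+\bar u)z_v=-v\bar y,\qquad A^*\bar\varphi+(\bar b+\bar u)\bar\varphi=\bar y-y_d\qquad\text{in }\Omega,
$$

with vanishing conormal derivatives. We replace $\Gamma$ by $\Omega$ in (1.2), in (2.7), and in the definitions of $\mathbb K$, $C^\tau_{\bar u}$ and $B_\rho(\bar u)$.

**Theorem 4.1.** *With these changes, and under the assumptions of section 2, Theorem 3.1 and Corollary 3.3 hold for the state equation (4.1).*

*Proof.* In $B_{b,u}$, integrate $uy\phi$ over $\Omega$ instead of $\Gamma$. Since $u\ge\alpha$, the form is still uniformly coercive on $H^1(\Omega)$, so the proof of Lemma 2.1 is unchanged. Take $r=\|v\|_{L^2(\Omega)}$. Then $\|z\|_\infty\le Cr$ and $N(v)+|J''(\bar u)v^2|\le Cr^2$, which gives (3.4).

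Define $e,b,h$ as before. The equations for $e$, $\psi$ and $w=\psi-\bar\varphi$ become

$$
\begin{aligned}
Ae+(b+u)e&=-\tfrac12hz^2-vz,\\
A^*\psi+(b+u)\psi&=\bar y-y_d+z+\tfrac12e,\\
A^*w+(b+u)w&=z+\tfrac12e-(b-\bar b+v)\bar\varphi,
\end{aligned}
$$

with vanishing conormal derivatives. The first two give (3.7) with $\Gamma$ replaced by $\Omega$. Lemma 2.1, applied to the first and then the third, gives $\|e\|_\infty\le Cr^2$ and $\|w\|_\infty\le Cr$. Thus (3.5) holds, and both conclusions follow as in section 3. ∎
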